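# Functional Equivalence of Rotary Attention on Token Strings: Arbitrary Weights, Context Length, and Maximal Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that exploit parameter symmetry depend on knowing which weights compute the same function. For multihead attention with rotary positional encoding (RoPE), the existing maximality theorem assumes nondegenerate weights and agreement on real sequences of every length. A language model, however, reads bounded strings over a finite vocabulary. We determine functional equivalence over every vocabulary and at every pair of parameters. Our main theorem shows that one length suffices under a mild condition, satisfied by almost every vocabulary of at least $2d+3$ tokens in $\mathbb R^d$. If layers with $h$ and $\bar h$ heads of dimension $d_h$ agree at the last position of all strings of a single length $L\ge d_h+4(h+\bar h)$, then they agree on all strings, and their heads match token by token. No length $L\le d_h$ has this property. We also find the exact exceptional set of the maximality theorem, and the exact class of vocabularies on which the rotary symmetry group is maximal.

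## 1 Introduction

Many different weights of a Transformer realize the same map. Teleportation uses this freedom to accelerate optimization (Zhao et al., 2022), and the moves available to it depend on the inputs that the network can receive.

**Functional Equivalence.** Tran et al. (2025) determined the symmetries of vanilla multihead attention. Our starting point is Theorem 3.2 of *Accelerating Transformer Training* (Anonymous), which proves that a smaller group $G_{\rm RoPE}$ is maximal for rotary attention; see also Tran et al. (2026). The closest later work is Konda (2026), which identifies generic deep LLaMA-style decoders and describes an attention sublayer by its *head measure*. It also recovers sublayers at certain nongeneric weights from length $3d_h+1$. These results require continuously varying tokens, and Konda explicitly leaves discrete tokens untreated. The recovery results of Kim & Kim (2026) and Sarangi et al. (2026) also use freely chosen or generic real inputs.

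**Attention on Discrete Tokens.** Chen et al. (2026) extract decoders numerically from token queries, guided by an expansion for long inputs. Izzo et al. (2025) bound the length needed for approximate length generalization in terms of the weights and the accuracy. Rajaraman et al. (2026) and Viswanathan et al. (2026) obtain expressivity bounds by clearing softmax denominators, which gives a low-degree polynomial in the input. We borrow this step. Konda isolates a head by showing that its denominator is prime. On a finite set of strings every denominator is invertible, so that argument is unavailable. We replace it by a cancellation law that holds in low degree.

**Contributions.** We study a single attention layer.

1. In Section 2, we define equivalence over a vocabulary and recall the known theorem.
2. In Section 3, we classify equivalent parameters with no assumption on the weights. For separating vocabularies, length $d_h+4(h+\bar h)$ decides equivalence and length $d_h$ does not.
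3. In Section 4, we determine exactly which parameters, and which vocabularies, admit no symmetry beyond $G_{\rm RoPE}$.

Complete proofs are in the Appendix.

## 2 Functional Equivalence over a Vocabulary

### 2.1 Parameter Space, Vocabulary, and Maximality

**Parameter space.** Tokens are row vectors in $\mathbb R^d$, and $d_h$ is even with $2\le d_h\le d$. A layer with $h\ge1$ heads has parameters $\theta=(W_i^Q,W_i^K,W_i^V,W_i^O)_{i=1}^h\in\Theta_h=(\mathbb R^{d\times d_h})^{4h}$. The rotary matrix $R$ rotates the $j$-th coordinate plane by $\varphi_j$.

Throughout, $\varphi_1,\dots,\varphi_{d_h/2}$ are distinct positive algebraic numbers. This covers the rational powers of $10000$ used in RoPE (Su et al., 2024), as well as frequencies stored as floating-point numbers. Put

$$A_i(n)=W_i^QR^n(W_i^K)^\top\quad(n\in\mathbb Z),\qquad B_i=W_i^V(W_i^O)^\top .$$

On input $\mathbf x=(x_1,\dots,x_L)$, the output at position $m$ is

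$$\mathrm{MHA}_{\rm RoPE}(\mathbf x;\theta)_m=\sum_{i=1}^h\frac{\sum_n \exp\big(x_mA_i(m-n)x_n^\top\big)\,x_nB_i}{\sum_n \exp\big(x_mA_i(m-n)x_n^\top\big)}. \tag{1}$$

The sums run over $n\le L$, or over $n\le m$ under a causal mask. All results hold in both cases. The output at $m=L$ is the *last output*.

**Symmetry group.** Combine columns $2j-1$ and $2j$ of $W_i^Q$, as real and imaginary parts, into $q_{ij}\in\mathbb C^d$. Define $k_{ij}$ likewise from $W_i^K$. Then

$$A_i(n)=\operatorname{Re}\sum_j e^{-\mathrm in\varphi_j}\,q_{ij}k_{ij}^*. \tag{2}$$

The group $G_{\rm RoPE}$ is generated by head permutations and by the following maps, applied to one head or one plane at a time:

$$(q_{ij},k_{ij})\mapsto(zq_{ij},\,k_{ij}/\bar z),\qquad (W_i^V,W_i^O)\mapsto(W_i^VU^\top,\,W_i^OU^{-1}),$$

where $z\in\mathbb C^\times$ and $U\in\mathrm{GL}(d_h)$. It preserves the multiset of pairs $(A_i,B_i)$.

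**Vocabulary.** A *vocabulary* is a nonempty set $\mathcal V\subseteq\mathbb R^d$, finite or infinite. Two layers are *equivalent on $\mathcal V$* if they agree at every position of every string over $\mathcal V$. The next definition adapts that of Anonymous.

**Definition 2.1 (Maximality on a vocabulary).** The group $G_{\rm RoPE}$ is *maximal on $\mathcal V$* if there is a proper real algebraic subset of $\Theta_h$ outside which any two parameters equivalent on $\mathcal V$ lie in one orbit.

### 2.2 The Case of Real Inputs

**Theorem 2.2 (Anonymous, Theorem 3.2).** *Suppose that, for both $\theta$ and $\bar\theta$, all weight matrices have rank $d_h$, and the families $\big(A_i(0)+A_i(0)^\top,(A_i(n))_{n\ne0}\big)$ are pairwise distinct and consist of nonzero matrices. If the layers are equivalent on $\mathbb R^d$, then $\bar\theta\in G_{\rm RoPE}\theta$.*

**Head and query measures.** Heads with the same scores can be merged. For a sequence of matrices $A$, a token $a$, and a sequence of row vectors $u$, define

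$$\mu_\theta(A)=\sum_{i:\,A_i=A}B_i,\qquad \mu_\theta^a(u)=\sum_{i:\,aA_i=u}B_i .$$

The first is the head measure of Konda (2026). We call the second the *query measure* at $a$. It merges the heads that the query $a$ cannot distinguish.

## 3 On the Effect of Vocabulary and Context Length

### 3.1 The Setting of Separating Vocabularies

**Definition 3.1 (Separating vocabulary).** A vocabulary is *separating* if, for all distinct nonzero $u,u'\in\mathbb R^d$, the functions $1$, $e^{u\cdot x}$, $e^{u'\cdot x}$ are linearly independent on it.

A separating vocabulary affinely spans $\mathbb R^d$, since no nonzero linear form is constant on it.

**Proposition 3.2.**

1. *A vocabulary with a token in the interior of its convex hull is separating. In particular, $d+2$ tokens can suffice.*
2. *Lebesgue-almost every vocabulary of $v\ge2d+3$ tokens is separating.*

We can now state the main result.

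**Theorem 3.3 (Functional equivalence from one length).** *Let $\mathcal V$ be separating, let $\theta\in\Theta_h$ and $\bar\theta\in\Theta_{\bar h}$ be arbitrary, and fix*

$$L\ge d_h+4(h+\bar h).$$

*The following are equivalent.*

1. *The last outputs of the two layers agree on $\mathcal V^L$.*
2. *$\mu_\theta^a=\mu_{\bar\theta}^a$ for every $a\in\mathcal V$.*
3. *The layers are equivalent on $\mathcal V$.*

The proof, given in Appendix A, has three parts. A transcendence argument shows that two different rotary score sequences coincide at fewer than $d_h$ offsets. A commutator estimate then shows that their softmax denominators behave like coprime polynomials in low degree. Finally, cancelling denominators one at a time isolates a single head.

**Remark 3.4.** The length is independent of the weights, of $d$, and of the size of the vocabulary. For two layers with 32 heads of dimension 128, it is 384. Shared keys, repeated heads and rank-deficient matrices are all allowed.

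**Proposition 3.5 (Lower bounds).** *Let $\mathcal V$ be separating. The implication $1\Rightarrow2$ fails for some parameters in each of these cases:*

1. *$L\le d_h$, already for $h=\bar h=1$;*
2. *$|\mathcal V|=v<\infty$ and $d_h\le L<d_h-1+\log_v(h/2)$.*

Thus the coefficient of $d_h$ in Theorem 3.3 is optimal, and the whole bound is optimal up to a constant factor when $h+\bar h=O(d_h)$. On a finite vocabulary, some additive dependence on $h$ is necessary.

### 3.2 The Setting of Arbitrary Vocabularies

For $a\in\mathcal V$, the *score table* of head $i$ is the function $(n,b)\mapsto aA_i(n)b^\top$ on $\mathbb Z\times\mathcal V$. For a table $s$, let $C_s$ be the sum of the $B_i$ over the heads of $\theta$ with table $s$, minus the corresponding sum for $\bar\theta$. We call the two layers *balanced at $a$* if every map $b\mapsto bC_s$ is constant on $\mathcal V$ and these constants sum to zero.

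**Theorem 3.6 (Classification on every vocabulary).** *Let $\mathcal V,\theta,\bar\theta$ be arbitrary. The layers are equivalent on $\mathcal V$ if and only if they are balanced at every $a\in\mathcal V$.*

*Moreover, suppose that $\mathcal V$ is finite and the layers are not balanced at $a$. Among strings of length $L$ ending in $a$, the fraction on which their last outputs agree tends to zero as $L\to\infty$.*

The proof is in Appendix C.

**Remark 3.7.** Theorem 3.6 covers binary alphabets. It also covers layers with different embedding tables: concatenate the two embeddings of each token and pad the weights with zeros.

## 4 Maximality via Query Measures

Call $\theta$ *regular* if all $q_{ij}$ and $k_{ij}$ are nonzero, every $B_i$ has rank $d_h$, and the $A_i$ are pairwise distinct.

**Theorem 4.1 (Exact exceptional set).** *In Theorem 3.3, suppose also that $\mathcal V$ is not covered by $h+\bar h-1$ proper linear subspaces. Then statements 1–3 are equivalent to $\mu_\theta=\mu_{\bar\theta}$, and to equivalence on $\mathbb R^d$. For $\bar h=h$, the set of $\bar\theta$ satisfying them equals $G_{\rm RoPE}\theta$ if and only if $\theta$ is regular.*

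Both conditions on $\mathcal V$ hold for $\mathbb R^d$. They also hold for almost every vocabulary with at least $(h+\bar h)d+3$ tokens, because a proper subspace then contains at most $d-1$ tokens.

The hypotheses of Theorem 2.2 imply regularity, so Theorem 4.1 contains that theorem. It needs only one output position on finitely many strings of one length. It assumes nothing about $\bar\theta$, and its assumption on $\theta$ is necessary.

**Remark 4.2 (Symmetries specific to a vocabulary).** The covering condition cannot be omitted. The vocabulary $\{0,\pm e_1,\dots,\pm e_d\}$ is separating. Take two heads sharing $W^K,W^V,W^O$, and exchange the first rows of $W_1^Q$ and $W_2^Q$. For every token $a$, the unordered pair $\{aW_1^Q,aW_2^Q\}$ is unchanged, so the two layers are equivalent on the vocabulary. For generic choices of these matrices, both layers satisfy the weight hypotheses of Theorem 2.2, yet their head measures differ.

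**Theorem 4.3 (Maximality of $G_{\rm RoPE}$).** *The group $G_{\rm RoPE}$ is maximal on $\mathcal V$ if and only if one of the following holds:*

1. *$\mathcal V$ affinely spans $\mathbb R^d$;*
2. *$\mathcal V$ linearly spans $\mathbb R^d$ and $hd_h\le d$.*

The smallest such vocabulary therefore has $d$ tokens when $hd_h\le d$, and $d+1$ otherwise. Both theorems are proved in Appendix D.

## 5 Conclusion

We classified functional equivalence of rotary attention over every vocabulary and at all weights. On separating vocabularies, it is decided at length $d_h+4(h+\bar h)$. The optimal additive term in the number of heads remains open between logarithmic and linear, and we give no explicit length for nonseparating vocabularies. Our results concern one layer and exact equality. They make no claim about numerical stability and do not subsume results on deep networks.

# Appendix

## A A Proof for Theorem 3.3

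### A.1 A General Formulation for Functions on Strings

Fix a finite set $\Sigma$ and a letter $a\in\Sigma$. For $n\in[\ell]$, let $\mathcal W_n$ be the space of real functions of $w_n\in\Sigma$ that vanish at $a$. The functions on $\Sigma^\ell$ form the space

$$\bigotimes_{n=1}^{\ell}(\mathbb R\oplus\mathcal W_n)=\bigoplus_{j\ge0}\mathcal A_j,\qquad \mathcal A_j=\bigoplus_{|J|=j}\ \bigotimes_{n\in J}\mathcal W_n .$$

Set $\mathcal F_j=\mathcal A_0\oplus\dots\oplus\mathcal A_j$ and $\mathcal A_{-1}=\mathcal F_{-1}=0$. Pointwise multiplication satisfies $\mathcal F_j\mathcal F_k\subseteq\mathcal F_{j+k}$.

Let $z\in\mathcal W_n$ act on the $n$-th tensor factor by sending $1$ to $z$ and $\mathcal W_n$ to zero. All these operators commute. Every $D\in\mathcal F_1$ is a constant plus a sum of *components* $x_n\in\mathcal W_n$. For $f\in\mathcal F_j$, the $\mathcal A_{j+1}$-part of $Df$ is obtained by applying the operator $\sum_nx_n$ to the $\mathcal A_j$-part of $f$.

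### A.2 Key Lemmas

Let $\mathcal T$ be the $d_h$-dimensional real span of the functions $\cos(\varphi_jt)$ and $\sin(\varphi_jt)$. By (2), every entry of $A_i$ is the restriction to $\mathbb Z$ of an element of $\mathcal T$.

We use the Lindemann–Weierstrass theorem: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). The device of isolating a unique term in a determinant is familiar from full-spark frames (Lawrence et al., 2005).

**Lemma A.1 (Zeros of rotary scores).** *A nonzero element of $\mathcal T$ vanishes at no more than $d_h-1$ integers.*

*Proof.* List the numbers $\pm\varphi_j$ as $\lambda_1<\dots<\lambda_{d_h}$, and take integers $n_1<\dots<n_{d_h}$. Then

$$\det\big(e^{\mathrm i\lambda_pn_q}\big)_{p,q}=\sum_\sigma\operatorname{sgn}(\sigma)\exp\Big(\mathrm i\sum_p\lambda_pn_{\sigma(p)}\Big).$$

All exponents are algebraic. By the strict rearrangement inequality, only the identity permutation maximizes $\sum_p\lambda_pn_{\sigma(p)}$. After equal exponents are collected, its term therefore has coefficient one. By Lindemann–Weierstrass the determinant is nonzero. Hence no nontrivial combination of the $e^{\mathrm i\lambda_pt}$ vanishes at all the $n_q$. ∎

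The next lemma replaces unique factorization. Its proof uses the commutator of raising and lowering operators, as in Proctor (1982), and the principle that a positive Laplacian forces exactness, as in Kostant (1961).

**Lemma A.2 (Low-degree cancellation).** *Let $D,E\in\mathcal F_1$ have components $x_n,y_n$. Assume that:*

1. *for each $n$, either $x_n,y_n$ are linearly independent, or one of $x_n,\ y_n,\ x_n-y_n$ is zero;*
2. *each of the sequences $(x_n)$, $(y_n)$, $(x_n-y_n)$ has at least $4k+2$ nonzero terms.*

*If $f,g\in\mathcal F_j$ with $j\le k$ and $Df=Eg$, then $(f,g)=(E\rho,D\rho)$ for some $\rho\in\mathcal F_{j-1}$.*

*Proof.* We find disjoint sets of positions for the two functions, prove the statement in top degree, and then descend.

**Step 1 (Choice of positions).** The conclusion is invariant under an invertible constant linear change of $(D,E)$. Indeed, if $D=\alpha D'+\beta E'$ and $E=\gamma D'+\delta E'$, then

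$$Df-Eg=D'(\alpha f-\gamma g)-E'(\delta g-\beta f).$$

The resulting invertible change of $(f,g)$ sends $(E\rho,D\rho)$ to $(\alpha\delta-\beta\gamma)(E'\rho,D'\rho)$.

Order $D,E,D-E$ so that the zero sets of their component sequences satisfy $|Z_1|\ge|Z_2|\ge|Z_3|$. Rename the first two functions $D,E$, with components $x_n,y_n$. Any two of the $Z_t$ have the same intersection $Z_0$. Put $z_t=|Z_t\setminus Z_0|$, and let $I$ be the complement of $Z_1\cup Z_2\cup Z_3$. On $I$, the vectors $x_n,y_n$ are independent.

By assumption 2, $|I|+z_2+z_3=\ell-|Z_1|\ge4k+2$. Since $z_1\ge z_2\ge z_3$,

$$|I|+z_1\ge|I|+z_2\ge2k+1,\qquad |I|+z_1+z_2\ge4k+2 .$$

We can therefore choose disjoint sets $S\subseteq I\cup(Z_2\setminus Z_0)$ and $T\subseteq I\cup(Z_1\setminus Z_0)$, each of size $2k+1$. We have $x_n\notin\mathbb Ry_n$ on $S$, and $y_n\notin\mathbb Rx_n$ on $T$.

**Step 2 (Choice of inner products).** Fix $0<\varepsilon<1/(2\ell)$. By Step 1, the spaces $\mathcal W_n$ admit inner products such that $\|x_n\|=1$ on $S$, $\|y_n\|=1$ on $T$, and all other $x_n,y_n$ have norm at most $\varepsilon$. Make $1$ a unit vector orthogonal to $\mathcal W_n$, and use the tensor product inner product. The operator attached to $z\in\mathcal W_n$ then has norm $\|z\|$. Define the operators

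$$X=\sum_nx_n,\quad Y=\sum_ny_n,\quad X_0=\sum_{n\in S}x_n,\quad Y_0=\sum_{n\in T}y_n .$$

Both $\|X-X_0\|$ and $\|Y-Y_0\|$ are at most $\ell\varepsilon$.

**Step 3 (The estimate).** Let $\Pi_n$ be the projection onto $\mathcal W_n$ in the $n$-th factor. For $n\in S$, we have $x_n^*x_n=1-\Pi_n$ and $x_nx_n^*\preceq\Pi_n$. Operators on different factors commute, and $\sum_n\Pi_n=j$ on $\mathcal A_j$. Thus, on $\mathcal A_j$ with $j\le k$,

$$X_0^*X_0\succeq[X_0^*,X_0]\succeq\sum_{n\in S}(1-2\Pi_n)\succeq 2k+1-2j\ge1 .$$

The same bound holds for $Y_0$. Since $S$ and $T$ are disjoint, $X_0^*$ commutes with $Y_0$. The cross terms therefore cancel in the following computation, for $p,q\in\mathcal A_j$:

$$\begin{aligned}\|X_0p-Y_0q\|^2+\|Y_0^*p+X_0^*q\|^2&=\|X_0p\|^2+\|Y_0q\|^2+\|Y_0^*p\|^2+\|X_0^*q\|^2\\&\ge\|p\|^2+\|q\|^2 .\end{aligned}$$

Replacing $X_0,Y_0$ by $X,Y$ perturbs the map on the left by at most $2\ell\varepsilon<1$ in operator norm. Hence

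$$(p,q)\longmapsto(Xp-Yq,\ Y^*p+X^*q) \tag{3}$$

is injective on $\mathcal A_j\oplus\mathcal A_j$.

**Step 4 (Descent).** Let $p,q$ be the $\mathcal A_j$-parts of $f,g$. The identity $Df=Eg$ gives $Xp=Yq$. Subtract from $(p,q)$ its orthogonal projection onto $\{(Y\rho,X\rho):\rho\in\mathcal A_{j-1}\}$. The first coordinate of (3) vanishes on the remainder because $XY=YX$, and the second vanishes by orthogonality. The remainder is therefore zero, so $(p,q)=(Y\rho,X\rho)$ for some $\rho\in\mathcal A_{j-1}$.

Now $f-E\rho$ and $g-D\rho$ lie in $\mathcal F_{j-1}$ and satisfy the original equation. Induction on $j$, ending at $\mathcal F_{-1}=0$, completes the proof. ∎

### A.3 Proof of Theorem 3.3

By (1), the output at a position holding $a$ depends on $\theta$ only through $\mu^a_\theta$. This gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. Assume statement 1, and suppose that $\nu=\mu^a_\theta-\mu^a_{\bar\theta}$ is nonzero for some $a\in\mathcal V$. Write $H=h+\bar h$ and $\ell=L-1$.

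**Step 1 (A scalar identity).** Choose a column index at which some $\nu(u)$ is nonzero. Let $u_1,\dots,u_r$ be the nonzero sequences $u$ for which this column of $\nu(u)$ is nonzero, and call these columns $\beta_1,\dots,\beta_r$. Let $\beta_0$ be the same column of $\nu(0)$. Then $r\le H$, and $\beta_0=0$ if $r=H$.

On the string $(w_\ell,\dots,w_1,w_0)$ with $w_0=a$, define

$$D_i=\sum_{n=0}^{\ell}e^{u_i(n)\cdot w_n},\qquad N_i=\sum_{n=0}^{\ell}e^{u_i(n)\cdot w_n}\,w_n\beta_i,\qquad G=\frac1L\sum_{n=0}^{\ell}w_n\beta_0 .$$

Statement 1 gives

$$G+\sum_{i=1}^r\frac{N_i}{D_i}=0. \tag{4}$$

If $r=0$, then $\beta_0\ne0$, and $G$ is nonconstant because $\mathcal V$ affinely spans. So $r\ge1$.

Only finitely many vectors $u_i(n)$ occur in (4). Choose a finite $\Sigma\subseteq\mathcal V$ that contains $a$, affinely spans $\mathbb R^d$, and satisfies the independence condition of Definition 3.1 for these vectors. From now on, $G,N_i,D_i$ are regarded as elements of $\mathcal F_1$ on $\Sigma^\ell$.

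**Step 2 (The denominators satisfy Lemma A.2).** The $n$-th component of $D_i$ is the function $b\mapsto e^{u_i(n)\cdot b}-e^{u_i(n)\cdot a}$. Fix $t\ne1$. By separation, the $n$-th components of $D_1$, $D_t$ and $D_1-D_t$ vanish exactly when $u_1(n)$, $u_t(n)$ and $u_1(n)-u_t(n)$ vanish, respectively. When none of them vanishes, the first two components are independent.

Each of $u_1$, $u_t$, $u_1-u_t$ has a coordinate that is a nonzero element of $\mathcal T$. By Lemma A.1, each is nonzero at no fewer than $\ell-d_h+1\ge4H$ positions in $[\ell]$. Thus Lemma A.2 applies to $(D_1,D_t)$ with $k=H-1$.

**Step 3 (Cancellation).** We claim that, for $t=r,r-1,\dots,1$,

$$N_1D_2\cdots D_t=D_1f_t\quad\text{for some }f_t\in\mathcal F_{\min(t,H-1)}. \tag{5}$$

For $t=r$, clearing denominators in (4) gives (5) with

$$f_r=-G\prod_{j\ge2}D_j-\sum_{i\ge2}N_i\prod_{j\ge2,\ j\ne i}D_j .$$

The first term lies in $\mathcal F_r$ and vanishes if $r=H$. The second lies in $\mathcal F_{r-1}$. So the degree bound holds.

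Suppose that (5) holds for some $t\ge2$. Read it as $D_1f_t=D_tg$, where $g=N_1D_2\cdots D_{t-1}\in\mathcal F_{t-1}$. Lemma A.2 gives $g=D_1f_{t-1}$ with $f_{t-1}\in\mathcal F_{t-1}$. This proves the claim.

**Step 4 (Conclusion).** We have reached $N_1=D_1f_1$ with $f_1\in\mathcal F_1$. Let $x_n$ and $z_n$ be the components of $D_1$ and $f_1$. Since $N_1$ has no $\mathcal A_2$-part,

$$x_n\otimes z_m+z_n\otimes x_m=0\qquad(n\ne m).$$

At least three of the $x_m$ are nonzero. For each $n$, choosing such an $m\ne n$ shows that $z_n=c_nx_n$ for a scalar $c_n$. Then $c_n+c_m=0$ for any two distinct indices with $x_n,x_m\neq0$. As there are at least three such indices, all these scalars vanish. Thus $f_1$ is a constant $\kappa$.

Evaluating $N_1=\kappa D_1$ on $(a,\dots,a)$ gives $\kappa=a\beta_1$. Replacing one context token by $b$ then gives $b\beta_1=\kappa$ for every $b\in\Sigma$. Since $\Sigma$ affinely spans, $\beta_1=0$, a contradiction. ∎

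## B Separating Vocabularies and Lower Bounds

### B.1 Proof of Proposition 3.2

**Part 1.** Let $c$ be the interior token. Take a small simplex with barycenter $c$ inside the convex hull, and write its vertices as convex combinations of tokens. This gives a random token $b$ with mean $c$ and finite, affinely spanning support.

For distinct nonzero $u,u'$, the variables $U=u\cdot(b-c)$ and $U'=u'\cdot(b-c)$ are distinct, nonconstant, and have mean zero. Suppose that $1,e^{u\cdot x},e^{u'\cdot x}$ satisfy a nontrivial relation on $\mathcal V$. Subtracting its value at $c$ gives a nontrivial relation between $e^U-1$ and $e^{U'}-1$. Hence $e^{U'}-1=\rho(e^U-1)$ with $\rho\notin\{0,1\}$.

Thus $U'=\psi(U)$, where $\psi(t)=\log(1-\rho+\rho e^t)$. The domain of $\psi$ is an interval containing $0$, and on it

$$\psi''(t)=\frac{\rho(1-\rho)e^t}{(1-\rho+\rho e^t)^2}$$

has a constant nonzero sign. The strict Jensen inequality gives $\mathbb EU'\ne\psi(0)=0$, a contradiction.

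**Part 2.** We use the dimension count of Sontag (2002) and Amir et al. (2023). Let $p=(u,u',c)$, with $u,u'$ distinct and nonzero and $c=(c_0,c_1,c_2)$ a unit vector. These $p$ form a manifold of dimension $2d+2$. For each $p$, the analytic function

$$F(p,x)=c_0+c_1e^{u\cdot x}+c_2e^{u'\cdot x}$$

is not identically zero in $x$. So at each of its zeros, some multi-index $\gamma$ satisfies $\partial_x^\gamma F=0$ and $\nabla_x\partial_x^\gamma F\ne0$.

By the implicit function theorem, the tuples $(p,x_1,\dots,x_v)$ with all $F(p,x_t)=0$ lie in countably many manifolds of dimension $2d+2+v(d-1)$. This is less than $vd$, so their projection to $(\mathbb R^d)^v$ is a null set. ∎

### B.2 Proof of Proposition 3.5

Since $\dim\mathcal T=d_h$, some nonzero $f\in\mathcal T$ vanishes at $1,\dots,d_h-1$. Let $E_{pq}$ denote a matrix unit. By (2), every real multiple of $f(n)E_{pq}$ is the score sequence of a head.

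**Part 1.** Take $A=fE_{12}$ and $\bar A=fE_{21}$, with the same nonzero $B$. Both heads have score zero at offsets $1,\dots,d_h-1$. At offset zero, both have score $f(0)a_1a_2$ for the query $a$. Their last outputs therefore agree on all real sequences of length at most $d_h$. Their query measures differ whenever $a_1\ne0$, and $\mathcal V$ contains such a token.

**Part 2.** For $t\in[h]$, take $A_t=tfE_{11}$ and $B_t=c_tE_{11}$. Only the first output coordinate can be nonzero. At the last position it equals

$$\sum_{t=1}^hc_t\,\frac{\sigma+N_t'}{D_t},\qquad \sigma=\sum_{n=1}^{d_h-1}(w_n)_1,$$

where $N'_t$ and $D_t$ depend only on the other $L-d_h+1$ tokens, including the query. These $h$ fractions lie in a space of dimension at most $2v^{L-d_h+1}<h$. Some nonzero $(c_t)$ therefore makes the last output vanish on $\mathcal V^L$. The query measure is nonzero whenever $a_1\ne0$, so comparison with the zero layer proves the claim. ∎

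## C A Proof for Theorem 3.6

### C.1 A Lemma on Exponentials of Rotary Scores

The following lemma is a version of Borel's classical theorem on exponential identities. Write $\varphi=(\varphi_j)_j$.

**Lemma C.1.** *For distinct $s_1,\dots,s_r\in\mathcal T$, the sequences $(e^{s_i(n)})_{n\ge1}$ are linearly independent.*

*Proof.* By Kronecker's theorem, a point $y$ lies in the closure of $\{n\varphi:n\ge1\}$ modulo $2\pi$ provided that $k\cdot y\in2\pi\mathbb Z$ for every integer vector $k$ with $k\cdot\varphi\in2\pi\mathbb Z$. Since $\pi$ is transcendental, each such $k$ has $k\cdot\varphi=0$. The closure therefore contains $t\varphi$ for every real $t$. So a linear relation on the positive integers extends to real $t$ by continuity, and then to complex $t$.

For $i\ne j$, let $\lambda$ be the largest frequency of $s_i-s_j$, and let $c\ne0$ be the coefficient of $e^{\mathrm i\lambda t}$. As $y\to\infty$,

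$$\operatorname{Re}(s_i-s_j)(x-\mathrm iy)=e^{\lambda y}\big(\operatorname{Re}(ce^{\mathrm i\lambda x})+o(1)\big).$$

Choose $x$ so that these finitely many leading coefficients are nonzero. Every difference then tends to $+\infty$ or $-\infty$. In a nontrivial relation, one term would dominate all the others, which is impossible. ∎

### C.2 Proof of Theorem 3.6

Attention weights sum to one, so layers balanced at $a$ agree at every position holding $a$. Balance at $a$ is unchanged when $\mathcal V$ is replaced by a finite subset that contains $a$ and has the same affine hull. It therefore suffices to prove the second assertion.

Suppose that the fraction of agreement does not tend to zero. Let $s_1,\dots,s_r$ be the distinct score tables at $a$. Fix an output coordinate, and let $v_i(b)$ be that coordinate of $bC_{s_i}$. We show that every $v_i$ is constant. The output difference in this coordinate is then the constant $\sum_iv_i$, which must be zero. This proves balance.

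**Step 1 (A random sum).** Define

$$\xi(n,b)=\big(e^{s_i(n,b)},\ e^{s_i(n,b)}v_i(b)\big)_{i=1}^r\in\mathbb R^{2r},\qquad S_\ell=\xi(0,a)+\sum_{n=1}^{\ell}\xi(n,w_n),$$

where the $w_n$ are independent uniform tokens. Write $(\delta_i,\nu_i)$ for the coordinate functions on $\mathbb R^{2r}$. Agreement implies $P(S_\ell)=0$, where $P$ is the homogeneous polynomial $\sum_i\nu_i\prod_{j\ne i}\delta_j$.

Let $\mathcal U$ be the span of all $\xi(n,b)-\xi(n,a)$ with $n\ge1$. The sequence $n\varphi$ is equidistributed in the closed subgroup of the torus that it generates, and $\xi(n,b)$ is a continuous function of $n\varphi$. Hence the limits

$$m=\lim\mathbb ES_\ell/\ell,\qquad \Gamma=\lim\operatorname{Cov}(S_\ell)/\ell$$

exist, and every $\delta_i(m)$ is positive.

For nonzero $y\in\mathcal U$, the variance of $y\cdot\xi(n,w_n)$ is a nonnegative continuous function on that subgroup, and it is not identically zero. Its Haar integral is positive, so $\Gamma$ is positive definite on $\mathcal U$. The summands are uniformly bounded. By the central limit theorem, $Z_\ell=(S_\ell-\mathbb ES_\ell)/\sqrt\ell$ converges in law to a nondegenerate Gaussian $Z$ on $\mathcal U$.

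**Step 2 (A polynomial identity).** Consider the polynomials $p_\ell(z)=P(\mathbb ES_\ell+\sqrt\ell\,z)$ on $\mathcal U$, of degree at most $r$. Along some subsequence, $\Pr[p_\ell(Z_\ell)=0]\ge\eta>0$.

Suppose that infinitely many of these $p_\ell$ are nonzero. Normalize their coefficient vectors and pass to a nonzero limit $p$. Then $p_\ell(Z_\ell)$ converges in law to $p(Z)$, and the portmanteau theorem gives $\Pr[p(Z)=0]\ge\eta$. This is impossible, because the zero set of $p$ is null.

Thus $p_\ell\equiv0$ for infinitely many $\ell$. By homogeneity, $P$ vanishes on $\mathbb ES_\ell/\ell+\mathcal U$ for these $\ell$, and hence on $m+\mathcal U$. Homogeneity and continuity then give $P=0$ on the linear space $\mathcal Z=\mathbb Rm+\mathcal U$.

**Step 3 (Tables that depend on the key).** Suppose that $s_i(\cdot,b_0)\ne s_i(\cdot,a)$ for some $b_0$. If $\delta_j=c\delta_i$ on $\mathcal Z$, then $c>0$ by evaluation at $m$, and

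$$e^{s_j(n,b)}-e^{s_j(n,a)}=c\big(e^{s_i(n,b)}-e^{s_i(n,a)}\big)\qquad(n\ge1,\ b\in\mathcal V).$$

At $b=b_0$, Lemma C.1 gives $c=1$ and $s_j(\cdot,a)=s_i(\cdot,a)$. The displayed identity then gives $s_j=s_i$, so $j=i$.

In the polynomial ring on $\mathcal Z$, the prime $\delta_i$ thus divides no other $\delta_j$. Since $P=0$, it divides $\nu_i$, so $\nu_i=\kappa\delta_i$ on $\mathcal Z$ for a constant $\kappa$. Consequently,

$$e^{s_i(n,b)}(v_i(b)-\kappa)=e^{s_i(n,a)}(v_i(a)-\kappa).$$

Lemma C.1 at $b_0$ gives $v_i(a)=\kappa$, and then $v_i\equiv\kappa$.

**Step 4 (Tables that depend only on position).** Let $J$ index the remaining tables. For $i\in J$, the form $\delta_i$ vanishes on $\mathcal U$. Near $m$ in $m+\mathcal U$ we have $\sum_i\nu_i/\delta_i=0$, and the terms outside $J$ are constant. Hence $\sum_{i\in J}\nu_i/\delta_i(m)$ vanishes on $\mathcal U$. In other words,

$$\sum_{i\in J}\frac{v_i(b)-v_i(a)}{\delta_i(m)}\,e^{s_i(n,a)}=0\qquad(n\ge1,\ b\in\mathcal V).$$

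The functions $s_i(\cdot,a)$ with $i\in J$ are distinct. By Lemma C.1, these $v_i$ are constant as well. ∎

## D Proofs of the Maximality Results

We first record the factorization step, which also ends the proof of Theorem 2.2 in Anonymous.

**Lemma D.1.** *If $\theta$ is regular and $\bar\theta$ has the same multiset of pairs $(A_i,B_i)$, then $\bar\theta\in G_{\rm RoPE}\theta$.*

*Proof.* By (2) and Lemma A.1, $A_i$ determines each $q_{ij}k_{ij}^*$. A nonzero rank-one matrix determines its factors up to $(zq,k/\bar z)$. A matrix of rank $d_h$ determines its factorization through $\mathbb R^{d_h}$ up to $\mathrm{GL}(d_h)$. ∎

### D.1 Proof of Theorem 4.1

**Step 1 (Recovering the head measure).** We use the classical argument for recovering a finite measure from its projections (Heppes, 1956). Fix a score sequence $A$ occurring in either layer. For every other such sequence $A'$, the set $\{a:aA=aA'\}$ is a proper subspace. There are at most $h+\bar h-1$ of these, so some $a\in\mathcal V$ avoids them all. Statement 2 of Theorem 3.3 then gives

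$$\mu_\theta(A)=\mu_\theta^a(aA)=\mu_{\bar\theta}^a(aA)=\mu_{\bar\theta}(A).$$

Conversely, equal head measures give equivalence on $\mathbb R^d$ by (1), and hence on $\mathcal V$.

**Step 2 (Regular parameters).** If $\theta$ is regular, then $\mu_\theta$ is nonzero at exactly $h$ sequences. A layer with $h$ heads and the same measure must have one head for each of them. Lemma D.1 applies.

**Step 3 (All other parameters).** In each remaining case, we exhibit parameters with head measure $\mu_\theta$ in more than one orbit.

- If $q_{ij}k_{ij}^*=0$, replace $(q_{ij},k_{ij})$ by $(0,0)$ or by $(q,0)$ with $q\ne0$. These choices differ in the number of nonzero query vectors, which is constant on orbits.
- If $\operatorname{rank}B_i<d_h$, choose a minimal factorization padded with zero columns. Replacing one padding column of $W_i^V$ by a vector outside its column space preserves $B_i$. It changes $\sum_i\operatorname{rank}W_i^V$, which is constant on orbits.
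- If all $B_i$ have rank $d_h$ but $A_i=A_j$ for some $i\ne j$, replace $(W_i^V,W_j^O)$ by $(W_i^V+tW_j^V,\ W_j^O-tW_i^O)$. This preserves $B_i+B_j$. As $t$ varies, $B_i$ takes infinitely many values, whereas it takes at most $h$ values on an orbit. ∎

### D.2 Proof of Theorem 4.3

**Step 1 (Sufficiency).** Fix a basis $a_1,\dots,a_d\in\mathcal V$. Let $\mathcal N$ be the space of matrices $C$ for which $b\mapsto bC$ is constant on $\mathcal V$. If $\mathcal V$ affinely spans, then $\mathcal N=0$. Otherwise its affine hull is $\{x:xz=1\}$ for some column $z$, and $\mathcal N$ consists of the matrices $zc$ with $c$ a row vector.

Impose the following conditions on $\theta$:

- $\theta$ is regular, and the $B_i$ are pairwise distinct modulo $\mathcal N$;
- for each $t$, the sequences $a_tA_1,\dots,a_tA_h$ are pairwise distinct;
- if $\mathcal N\ne0$ and $h\ge2$, then each $[W_i^V\ z]$ and the matrix $[W_1^O\cdots W_h^O]$ have full column rank.

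The last condition is attainable because $hd_h\le d$ in that case. Together, the conditions exclude a finite union of proper real algebraic subsets. Also, $B_i\notin\mathcal N$, since $B_i$ has rank at least two.

Let $\bar\theta\in\Theta_h$ be equivalent to $\theta$ on $\mathcal V$. Since $\mathcal V$ spans, $\theta$ has $h$ distinct score tables at each $a_t$. By Theorem 3.6, each of them must occur in $\bar\theta$. So there is a permutation $\sigma_t$ with

$$a_t\bar A_{\sigma_t(i)}=a_tA_i,\qquad \bar B_{\sigma_t(i)}\equiv B_i\pmod{\mathcal N}.$$

The congruences force $\sigma_t$ to be independent of $t$. After renumbering, $\bar A_i=A_i$ for all $i$.

If $\mathcal N=0$, then $\bar B_i=B_i$. Otherwise $\bar B_i=B_i+zc_i$, and balance gives $\sum_ic_i=0$. For $h=1$, this means $c_1=0$. For $h\ge2$, the matrix

$$\bar B_i=[W_i^V\ z]\,[W_i^O\ c_i^\top]^\top$$

has rank at most $d_h$, so $c_i^\top$ lies in the column space of $W_i^O$. These spaces are independent, and hence every $c_i$ is zero. In all cases, Lemma D.1 gives $\bar\theta\in G_{\rm RoPE}\theta$.

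**Step 2 (Necessity).** Given a proper algebraic subset of $\Theta_h$, choose $\theta$ outside it with every $W_i^O$ of full rank. If neither condition of the theorem holds, one of two cases occurs.

- The vocabulary does not span. Choose a column $z\ne0$ with $bz=0$ on $\mathcal V$, and add $tz$ to one column of $W_1^V$.
- The vocabulary lies in a hyperplane $\{x:xz=1\}$ and $hd_h>d$. Choose rows $y_i$, not all zero, with $\sum_iy_i(W_i^O)^\top=0$. Replace each $W_i^V$ by $W_i^V+tzy_i$.

In both cases, the outputs on $\mathcal V$ are unchanged. For small $t$, the parameters remain outside the given subset, and some $B_i$ takes infinitely many values. These parameters cannot all lie in one orbit, so $G_{\rm RoPE}$ is not maximal on $\mathcal V$. ∎
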